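# An Exponential Collusion Threshold for the Degraded Poisson Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Light scattered from an optical link can be collected by several eavesdroppers, who together may receive more photons than the intended receiver. This paper asks how many bits they must exchange in order to profit from their number. We consider the peak-limited continuous-time Poisson channel with $k\ge2$ eavesdroppers. Their detectors are identical and conditionally independent, and each is degraded with respect to the legitimate detector and has strictly smaller gain. After a transmission of $T$ seconds, they may run any interactive protocol of $e^{\kappa T}$ bits. Let $C_s$ be the secrecy capacity against one of them. For uniform messages, the secrecy capacity is shown to remain $C_s$ if $\kappa<C_s$, and to be at most an explicit constant $C_p<C_s$ if $\kappa>C_s$. Thus $C_s$ is also the exact exponent of the communication needed for collusion. The semantic secrecy capacity lies between $C_s-\kappa$ and $\max\{C_s-\kappa,C_p\}$. Both upper bounds are attained if the eavesdroppers' gains sum to at most the legitimate gain, or if the dark currents are proportional to the gains. Finally, with $B$ signaling slots per second and collusion at a fixed positive bit rate, the loss in secrecy capacity is of exact order $1/\ln B$.

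## I. Introduction

Wyner's wiretap channel [1] turns a physical advantage of the legitimate receiver into secrecy. In an optical link, this advantage comes from collecting more light than the eavesdropper. Laourine and Wagner [2] quantified it by finding the secrecy capacity $C_s$ of the degraded Poisson channel. Their formula was extended to more capable channels in [3], achievable secrecy exponents were given in [4], and the discrete-time channel was studied in [5]. These works concern a single eavesdropper.

An adversary who cannot place one good detector near the beam can place many poor ones far from it. Such collusion is usually modeled by pooling all the observations [6], in which case enough detectors reduce the secrecy capacity to zero. Pooling, however, requires communication. Mirmohseni and Papadimitratos [7] introduced collusion over constrained links and derived achievable rates for discrete and Gaussian channels.

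We study constrained collusion on the Poisson channel, for identical, conditionally independent eavesdroppers, each degraded and of smaller gain than the legitimate receiver. For a channel with finite alphabets, links of some finite rate allow complete pooling. Here the outcome is very different. Theorem 1 shows that links of any finite rate leave the secrecy capacity at $C_s$. For uniform messages, so do $e^{\kappa T}$ bits of discussion for every $\kappa<C_s$. For every $\kappa>C_s$ the capacity falls by a fixed amount, whatever code is used. Under semantic security the capacity instead starts to decrease as $C_s-\kappa$. Theorem 2 gives both capacities past these points when the total gain of the eavesdroppers is at most the legitimate gain, or when the dark currents are proportional to the gains.

As an informal illustration, take two eavesdroppers of gain $A_z$, a receiver of gain $A_y=2A_z$, and no dark current. The code of [2] has about $e^{A_yT/e}$ waveforms, each of which is on for a fraction $1/e$ of the time. A photon excludes all waveforms that are off when it arrives. Each eavesdropper detects about $A_zT/e$ photons, and is left with a list of about
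$$e^{(A_y-A_z)T/e}=e^{C_sT}$$
candidates. The two lists have little in common except the transmitted waveform. To find it, the eavesdroppers must intersect two unstructured sets, and this costs as much as sending one of them. Conversely, $C_sT$ bounds the information that separates one eavesdropper from the receiver under *any* code. So about $e^{C_sT}$ samples from her posterior should always be enough for her partner to work with.

The direct part is related to communication lower bounds for "hide-and-seek" problems [8]–[10]. The general bound in [10] requires each party's likelihood ratios to be close to one. Ours are exponentially large, and their exponent determines the answer. We use a variant of Chang's lemma (see [11]) for negatively associated variables. Communication lower bounds are also the source of secrecy in leakage-resilient secret sharing [12], where, unlike here, the dealer chooses what each party sees. The attack in our converse combines rejection sampling from shared randomness [13] with importance sampling [14]. Its analysis rests on a tail version of the key inequality of [2], obtained by a change of measure in the spirit of [15].

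The codes in [2] switch extremely fast, so one may suspect that the effect disappears at finite bandwidth. Theorem 3 shows that it sets in gradually: with $B$ slots per second, collusion at a fixed rate costs $\Theta(1/\ln B)$.

Section II states the problem and the results. Section III proves achievability and Section IV the converse. Section V treats finite bandwidth, and Section VI lists what remains open.

## II. Problem and Result Statement

The input is a waveform $X=\{X_t,\,0\le t\le T\}$ with values in $[0,1]$. Let $\Lambda_u(x)=A_ux+\lambda_u$ for $u\in\{y,z\}$. Given $X$, the legitimate receiver observes a Poisson process $Y$ of rate $\Lambda_y(X_t)$. The $k\ge2$ eavesdroppers observe conditionally independent Poisson processes $Z_1,\dots,Z_k$ of rate $\Lambda_z(X_t)$. We assume throughout that
$$0<A_z<A_y,\qquad 0\le \lambda_y/A_y\le\lambda_z/A_z. \tag{1}$$

Put $\phi_u=\Lambda_u\ln\Lambda_u$ and
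$$R_u(\alpha)=\alpha\phi_u(1)+(1-\alpha)\phi_u(0)-\phi_u(\alpha),\qquad 
\Gamma(v)=\max_{0\le\alpha\le1}\,[R_y(\alpha)-vR_z(\alpha)].$$
The main result of [2] says that, for $1\le v\le A_y/A_z$, the secrecy capacity against one eavesdropper with parameters $(vA_z,v\lambda_z)$ is $\Gamma(v)$. Secrecy there means that the leakage is $o(T)$. Define
$$C_s=\Gamma(1),\qquad g=\min\{k,A_y/A_z\},\qquad C_p=\Gamma(g).$$
By (1), the function $K=\phi_y-\phi_z$ is strictly convex. Hence $C_s>0$, and its maximizer $\alpha^*\in(0,1)$ satisfies $K'(\alpha^*)=K(1)-K(0)$. Since $g>1$ and $R_z>0$ on $(0,1)$, we have $C_p<C_s$.

An $(M,T)$ code consists of a stochastic encoder from $U\in\{1,\dots,M\}$ to $X$ and a decoder $\hat U(Y)$. Its average error probability is $P_e$.

In a *$b$-bit protocol*, the eavesdroppers share unlimited randomness, independent of the transmission, and write $b$ bits on a blackboard. The shared randomness and the earlier bits determine who writes next. The bit written is a function of these and of the writer's observation. The transcript $\Pi$ consists of the bits and the shared randomness. By symmetry it suffices to consider the first eavesdropper, so the leakage under a message distribution $P_U$ is
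$$\mathcal L_b(P_U)=\sup_{b\text{-bit protocols}} I(U;Z_1,\Pi).$$

**Definition.** A rate $R$ is *achievable* against a budget $b=b(T)$ if there are $(M,T)$ codes with $\liminf \frac1T\ln M\ge R$, $P_e\to0$ and $\mathcal L_b(\text{uniform})=o(T)$. It is *semantically achievable* if the last condition can be strengthened to $\sup_{P_U}\mathcal L_b(P_U)\to0$ (cf. [16]). For $b=\lfloor e^{\kappa T}\rfloor$ with $\kappa>0$, the suprema of such rates are denoted by $C(\kappa)$ and $C_{\rm sem}(\kappa)$.

**Theorem 1.** *Under (1), the following hold.*

*(a) If $\kappa<C_s$, then $C(\kappa)=C_s$. At every rate below $C_s$, the leakage $\mathcal L_b(\mathrm{uniform})$ can be made exponentially small in $T$.*

*(b) If $\kappa>C_s$, then $C(\kappa)\le C_p<C_s$.*

*(c) For all $\kappa>0$, we have $C_s-\kappa\le C_{\rm sem}(\kappa)\le\max\{C_s-\kappa,C_p\}$.*

In particular, every rate below $C_s$ is semantically achievable against any budget $e^{o(T)}$. For $0<\kappa<C_s$ the two capacities differ.

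**Theorem 2.** *Suppose in addition that $kA_z\le A_y$ or that $\lambda_y/A_y=\lambda_z/A_z$. Then $C_p$ is the secrecy capacity under complete pooling, and*
$$C(\kappa)=\begin{cases}C_s,&\kappa<C_s,\\ C_p,&\kappa>C_s,\end{cases}\qquad\qquad C_{\rm sem}(\kappa)=\max\{C_s-\kappa,\,C_p\}.$$

**No dark current:** In this case $C_s=(A_y-A_z)/e$ and $C_p=(A_y-kA_z)^+/e$. If $kA_z\ge A_y$, then $C(\kappa)$ jumps from its full value to zero at $\kappa=(A_y-A_z)/e$.

We will use two elementary facts. First, once the shared randomness is fixed, the observations that produce a given transcript form a product set $S_1\times\dots\times S_k$. The second is the next lemma, where $\|\cdot\|$ denotes total variation distance and $h$ the binary entropy.

**Lemma 1.** *If $U$ takes $M$ values and $\|P_{UV}-P_U\times Q_V\|\le\tau\le\frac14$ for some $Q_V$, then $I(U;V)\le2\tau\ln M+h(2\tau)$.*

*Proof.* The distance $t(V)=\|P_{U|V}-P_U\|$ has mean at most $2\tau$. A maximal coupling and Fano's inequality give $H(P_U)-H(P_{U|V=v})\le t(v)\ln M+h(t(v))$. Now average and use concavity. ∎

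## III. Achievability

**Wyner codes [17]:** Fix a rational $\alpha\in(0,1)$ and an integer $N$ with $\alpha N$ an integer. Divide $[0,T]$ into $\binom N{\alpha N}$ equal intervals. The waveforms $x_1,\dots,x_N$ are defined by letting $(x_1(t),\dots,x_N(t))$ run through the binary vectors of weight $\alpha N$, one per interval. In this section we write $R_u$ for $R_u(\alpha)$.

Let $W_i$ be the law of one eavesdropper's observation under $x_i$. Let $Q$ be the law of a Poisson process of constant rate $\Lambda_z(\alpha)$, and let $Q_n$ be $Q$ conditioned on $n$ points. Since $\int x_i=\alpha T$,
$$f_i(z):=\frac{dW_i}{dQ}(z)=\prod_{t\in z}\frac{\Lambda_z(x_i(t))}{\Lambda_z(\alpha)},\qquad \mathbb E_{Q_n}f_i=1 .$$
With $\xi\sim{\rm Bernoulli}(\alpha)$,
$$\frac1T\ln\mathbb E_Qf_i^{1+s}=\Lambda_z(\alpha)\Big(\mathbb E\big[(\Lambda_z(\xi)/\Lambda_z(\alpha))^{1+s}\big]-1\Big).$$
The right side vanishes at $s=0$ and has derivative $R_z$ there. Given $\epsilon>0$, we can therefore fix $s\in(0,1]$ and $\beta>0$ such that
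$$\theta^s\,\mathbb E_Qf_i^{1+s}\le e^{-\beta T},\qquad\text{where }\theta=e^{-(R_z+\epsilon)T}. \tag{2}$$

Under $Q_n$ the points $t_1,\dots,t_n$ are independent and uniform. The array $(x_i(t_j))$ thus consists of $n$ independent random permutations of a fixed vector, and so is negatively associated [18]. Consequently, for nonnegative functions of disjoint sets of entries that are all increasing or all decreasing, the expectation of the product is at most the product of the expectations.

The next lemma says that a single event, unless it is extremely rare, cannot speak against many codewords.

**Lemma 2.** *Let $S$ be a set of $n$-point configurations with $Q(S)>0$. For every nonempty $\mathcal J\subseteq\{1,\dots,N\}$,*
$$\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\Big(1-\frac{W_i(S)}{Q(S)}\Big)^+\le\frac{\ln(1/Q_n(S))}{\theta|\mathcal J|}+\theta^s\,\mathbb E_{Q_n}f_1^{1+s}.$$

*Proof.* Put $r_i=W_i(S)/Q(S)=\mathbb E_{Q_n}[f_i\mid S]$ and $\mathcal D=\{i\in\mathcal J:r_i<1\}$. Then
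$$\begin{aligned}
Q_n(S)\,e^{-\theta\sum_{\mathcal D}r_i}&\overset{(a)}\le\mathbb E_{Q_n}\prod_{i\in\mathcal D}e^{-\theta f_i}\overset{(b)}\le\prod_{i\in\mathcal D}\mathbb E_{Q_n}e^{-\theta f_i}\\
&\overset{(c)}\le\exp\Big(|\mathcal D|\big(-\theta+\theta^{1+s}\mathbb E_{Q_n}f_1^{1+s}\big)\Big).
\end{aligned}$$
Here (a) is Jensen's inequality conditional on $S$, and (b) is negative association. Step (c) uses $e^{-u}\le1-u+u^{1+s}$ for $u\ge0$, followed by $1+v\le e^v$. Take logarithms and divide by $\theta|\mathcal J|$. ∎

**Lemma 3.** *Let $J$ be uniform on $\mathcal J$, let $X=x_J$, and define*
$$\delta(b,m)=\frac{b\,e^{(R_z+\epsilon)T}}{m}+e^{-\beta T}.$$

*(i) The law of $Z_1$ is within $\delta(1,|\mathcal J|)$ of $Q$.*

*(ii) For a $b$-bit protocol, let $P$ be the law of $(J,Z_1,\Pi)$. Let $P'$ be its law when $Z_2,\dots,Z_k$ are replaced by independent samples from $Q$. Then $\|P-P'\|\le k\,\delta(b,|\mathcal J|)$.*

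*Proof.* (i) Let $S^{(n)}$ be the set of $n$-point configurations on which $\sum_{\mathcal J}f_i<|\mathcal J|$. The distance equals
$$\sum_nQ(S^{(n)})\,\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\Big(1-\frac{W_i(S^{(n)})}{Q(S^{(n)})}\Big).$$
Apply Lemma 2, the bound $u\ln(1/u)\le1$, and (2).

(ii) We may fix the shared randomness. We also append the photon counts $n_1,\dots,n_k$ to the transcript, which can only increase the distance. An extended transcript $\pi$ then corresponds to a product set $S_1\times\dots\times S_k$, where $S_l$ consists of $n_l$-point configurations. Put
$$r_l(i,\pi)=W_i(S_l)/Q(S_l).$$

Let $P_0$ and $\mathbb E_0$ refer to the experiment in which all $k$ observations are independent samples from $Q$, independent of $J$. We have $Q_{n_l}(S_l)\ge P_0(\pi\mid n_1,\dots,n_k)$. Given the counts there are at most $2^b$ transcripts, so $\mathbb E_0\ln(1/Q_{n_l}(S_l))\le b$. Lemma 2 and (2) now give
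$$\mathbb E_0(1-r_l)^+\le\delta(b,|\mathcal J|).$$
The measure $r_lP_0$ is the law of $(J,\pi)$ when only eavesdropper $l$ sees the signal. Hence $\mathbb E_0r_l=1$, and $\mathbb E_0(r_l-1)^+$ obeys the same bound.

Finally, $dP/dP'=r_2\cdots r_k$, and the law of $(J,\pi)$ under $P'$ is $r_1P_0$. Therefore
$$\|P-P'\|=\mathbb E_0\big[r_1(1-r_2\cdots r_k)^+\big]\le\mathbb E_0(r_1-1)^+ +\sum_{l\ge2}\mathbb E_0(1-r_l)^+\le k\,\delta(b,|\mathcal J|).\qquad∎$$

*Proof of the direct parts of Theorems 1 and 2.*

**Encoding:** As in [2], partition a Wyner code of size $N=MN'$ arbitrarily into $M$ subcodes of size $N'$. To send $m$, transmit a uniformly chosen member of subcode $m$. We take $\ln N=(R_y-\epsilon)T+O(1)$ and specify $N'$ below.

**Decoding:** Define likelihood ratios $f^y_i$ as above, with $\Lambda_y$ in place of $\Lambda_z$. The receiver looks for the unique $i$ with $f^y_i>e^{(R_y-\epsilon/2)T}$. If $x_i$ is sent, $\ln f^y_i$ has mean $R_yT$ and variance $O(T)$. By negative association, each other $f^y_j$ has mean at most $1$. Chebyshev's and Markov's inequalities give $P_e\to0$.

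**Uniform messages:** Let $\kappa<C_s$. Choose $\alpha$ near $\alpha^*$ and $\epsilon$ small, so that $\kappa<R_y-R_z-3\epsilon$. Take $\ln N'=(R_z+2\epsilon)T+O(1)$.

Apply Lemma 3(ii) to the *whole code*. Under $P'$, the transcript is generated from $Z_1$ by a kernel that does not depend on $J$. By Lemma 3(i) applied to each subcode, the true law of $(U,Z_1,\Pi)$ is therefore within
$$k\,\delta(b,N)+\delta(1,N')$$
of a law under which $U$ is uniform and independent of $(Z_1,\Pi)$. This bound is exponentially small and does not depend on the protocol. By Lemma 1, the leakage is exponentially small too. The rate is $R_y-R_z-3\epsilon$, which is arbitrarily close to $C_s$.

**Semantic security:** We may assume $\kappa<C_s$. Take $\ln N'=(R_z+\kappa+2\epsilon)T+O(1)$ and apply both parts of Lemma 3 to *each subcode*. For every $m$, the law of $(Z_1,\Pi)$ given $U=m$ is within $(k+1)\delta(b,N')$ of a law that does not depend on $m$. Lemma 1 now applies to every $P_U$. The rate is arbitrarily close to $C_s-\kappa$.

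**Complete pooling:** Suppose $kA_z\le A_y$. The superposition $\sum_jZ_j$ is a sufficient statistic for $(Z_1,\dots,Z_k)$, and it is the output of a detector with parameters $(kA_z,k\lambda_z)$. Apply Lemma 3(i) to that detector, with $\ln N'=(kR_z+2\epsilon)T+O(1)$. Every rate below $\Gamma(k)=C_p$ is then semantically achievable even under complete pooling. In the remaining case of Theorem 2 we have $gR_z=R_y$, so $C_p=0$ and there is nothing to prove. ∎

## IV. The Converse

We now consider arbitrary stochastic encoders. Eavesdroppers $2,\dots,k$ begin by retaining each of their photons independently with probability $(g-1)/(k-1)$. In this section $Z=(Z_1,\dots,Z_k)$ denotes the retained observations. Thus $Z_j$ has rate $\nu_j\Lambda_z(X_t)$, where $\nu_1=1$ and $\sum_j\nu_j=g$.

The superposition $\sum_jZ_j$ is the output of a detector with parameters $(gA_z,g\lambda_z)$. So, for uniform messages, the converse of [2] gives
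$$P_e\to0\ \text{ and }\ I(U;Z)=o(T)\quad\Longrightarrow\quad\limsup\tfrac1T\ln M\le C_p. \tag{3}$$

We may assume that $(U,X)\to Y\to Z$ is a Markov chain. Indeed, route each point of $Y$ to stream $j$ with probability $\nu_jA_z/A_y$, discarding it with the remaining probability. Then add to stream $j$ independent points at rate $\nu_j(\lambda_z-\lambda_yA_z/A_y)$. This produces the correct law of $Z$ given $X$.

All densities below are relative to the laws induced by the constant input $\alpha^*$. Let $w_y(y|x)$ and $w_j(z_j|x)$ be the channel densities, let $w=\prod_jw_j$, and put
$$p_1(z_1)=\mathbb E\,w_1(z_1|X),\qquad p(m,z)=\mathbb E[1\{U=m\}w(z|X)],\qquad p(z)=\sum_mp(m,z).$$
For a detector with rate function $\Lambda$, write $\Lambda^*=\Lambda(\alpha^*)>0$. Given $X=x$, its log-density has mean and variance
$$\int_0^T\Big[\Lambda(x_t)\ln\frac{\Lambda(x_t)}{\Lambda^*}-\Lambda(x_t)+\Lambda^*\Big]dt\qquad\text{and}\qquad\int_0^T\Lambda(x_t)\ln^2\frac{\Lambda(x_t)}{\Lambda^*}\,dt. \tag{4}$$
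Both are $O(T)$, uniformly in $x$.

The cost of the attack is governed by
$$\iota=\ln\frac{p_1(Z_1)\prod_{j\ge2}w_j(Z_j|X)}{p(U,Z)}.$$
This is the log-ratio of the posterior of $(U,X)$ given $(U,Z)$ to its posterior given $Z_1$ alone.

**Lemma 4.** *If $U$ is uniform and $P_e\to0$, then $\Pr[\iota>(C_s+\epsilon)T]\to0$ for every $\epsilon>0$.*

*Proof.* Let $\ell=\ln w_y(Y|X)-\ln w_1(Z_1|X)$. By (4),
$$\mathbb E[\ell\mid X]=\int_0^T\big[K(X_t)-K(\alpha^*)-K'(\alpha^*)(X_t-\alpha^*)\big]dt .$$
The integrand is convex in $X_t$. Because $K'(\alpha^*)=K(1)-K(0)$, it equals $C_s$ at both $X_t=0$ and $X_t=1$. Hence $\mathbb E[\ell\mid X]\le C_sT$. The conditional variance is $O(T)$, so $\Pr[\ell>(C_s+\epsilon/2)T]\to0$.

Let $Q^*$ be the joint law of $(Y,Z)$ under the constant input. By the Markov property, the law of $(Y,Z)$ given $X=x$ is $w_y(y|x)Q^*(dy,dz)$. Thus
$$\mathbb E\big[e^{\iota-\ell}1\{\hat U=U\}\big]\le\int p_1(z_1)\sum_m1\{\hat U(y)=m\}\frac{\mathbb E[1\{U=m\}w(z|X)]}{p(m,z)}\,Q^*(dy,dz)\le1,$$
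where terms with $p(m,z)=0$ are omitted. It follows that $\Pr[\iota>\ell+\epsilon T/2]\le P_e+e^{-\epsilon T/2}$. ∎

**Lemma 5.** *Fix $\gamma>0$. For every law of $(U,X)$ with $U$ taking at most $M$ values, there is a protocol of $O(T^3e^{\gamma T})$ bits such that*
$$I(U;Z)\le I(U;\Pi)+O(\ln T)+\big(2\Pr[\iota>\gamma T]+O(1/T)\big)\ln M.$$
*The implied constants depend neither on $M$ nor on the law.*

*Proof.* Put $r(x)=w_1(Z_1|x)/p_1(Z_1)$. Let $G$ be the set of values of $(U,X,Z)$ for which
$$\iota\le\gamma T,\qquad r(X)\le e^{c_0T},\qquad|\ln w_j(Z_j|X)|\le c_0T\quad(2\le j\le k).$$
Note that $\Pr[p_1(Z_1)<e^{-T}]\le e^{-T}$. By (4) and Chebyshev's inequality, we can therefore fix the constant $c_0$ so that $\Pr[G^c]\le\Pr[\iota>\gamma T]+O(1/T)$.

**The protocol:** Let $n=\lceil Te^{\gamma T}\rceil$ and $N_0=n\lceil e^{c_0T}\rceil$. The shared randomness contains independent samples $(U_i,X_i)$, $1\le i\le N_0$, from the law of $(U,X)$.

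1. Eavesdropper 1 marks each $i$ independently with probability $\min\{1,n\,r(X_i)/N_0\}$. She announces the marked indices, or aborts if there are more than $nT$ of them.
2. For each marked $i$, eavesdropper $j\ge2$ announces $\lfloor\ln w_j(Z_j|X_i)\rfloor$ if $|\ln w_j(Z_j|X_i)|\le c_0T$, and a blank otherwise.

Each marked index costs $O(T)$ bits, which gives the stated budget. Given $Z_1$, each $r(X_i)$ has mean $1$, so the protocol aborts with probability at most $1/T$.

Let $\hat w_{ji}$ be the exponential of the integer in step 2, or $0$ for a blank. It never exceeds $w_j(Z_j|X_i)$, and it is at least $w_j(Z_j|X_i)/e$ unless the report is blank. Define
$$\sigma(m)=\sum_{i\text{ marked},\ U_i=m}\ \prod_{j\ge2}\hat w_{ji},\qquad\hat P(m)=\frac{\sigma(m)}{\sum_{m'}\sigma(m')}.$$
If the protocol aborts or all scores vanish, take $\hat P$ uniform instead. Then $\hat P$ is a function of $\Pi$.

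**Analysis:** Condition on $(U,Z)=(m,z)$. Put $\omega=p(m,z)/p_1(z_1)$ and $\eta=\Pr[G\mid m,z]$. The variables
$$V_i=1\{i\text{ marked},\ U_i=m,\ (m,X_i,z)\in G\}\prod_{j\ge2}w_j(z_j|X_i)$$
are independent, and $\sigma(m)\ge e^{-k}\sum_iV_i$. The first condition in $G$ gives $V_i\le\omega e^{\gamma T}$. The second ensures that the marking probability is not truncated, so
$$\mathbb E\sum_iV_i=n\omega\eta,\qquad\operatorname{Var}\sum_iV_i\le n\omega^2\eta\,e^{\gamma T}.$$
If $\eta\ge\frac12$, Chebyshev's inequality gives $\sum_iV_i\ge n\omega/4$ except with probability $8/T$.

The total score $\sum_{m'}\sigma(m')$ has conditional mean at most $np(z)/p_1(z_1)$. It exceeds $T$ times this value with probability at most $1/T$. Moreover, $\Pr[\eta<\frac12]\le2\Pr[G^c]$. Hence, outside an event of probability $\tau\le2\Pr[\iota>\gamma T]+O(1/T)$,
$$\hat P(U)\ge\frac1{4e^kT}\,\frac{p(U,Z)}{p(Z)}.$$
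Since $p(U,Z)/p(Z)$ is the posterior probability of $U$ given $Z$, we conclude that
$$H(U|\Pi)\le\mathbb E\Big[-\ln\Big(\frac{\hat P(U)}2+\frac1{2M}\Big)\Big]\le H(U|Z)+\ln(8e^kT)+\tau\ln M.\qquad∎$$

*Proof of the converse parts of Theorems 1 and 2.* The bound $C(\kappa)\le C_s$ is the converse of [2].

**Uniform messages:** Let $\kappa>C_s$ and choose $\gamma\in(C_s,\kappa)$. Reliable codes have $\ln M=O(T)$, since the main channel has finite capacity. The protocol of Lemma 5 fits the budget for large $T$, and Lemma 4 gives
$$I(U;Z)\le\mathcal L_b(\text{uniform})+o(T)=o(T).$$
By (3), $C(\kappa)\le C_p$.

**Semantic security:** Let $R>\max\{C_s-\kappa,0\}$ be semantically achievable. We show that $R\le C_p$. Choose an integer $d\ge2$ and $\gamma>0$ such that
$$C_s-(1-1/d)R<\gamma<\kappa.$$
By keeping the messages with the smallest error probabilities, we may assume that $M=M_0^d$ and $\ln M=RT+o(T)$. Write the uniform message as $d$ independent digits $U^1,\dots,U^d$. Let $U^{-j}$ denote all digits but the $j$th.

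Fix $j$. Conditioning on $U^{-j}$ gives a new message distribution, for which $\iota$ becomes
$$\iota_j=\iota-(d-1)\ln M_0+\ln\frac{p_1(Z_1\mid U^{-j})}{p_1(Z_1)}.$$
The last term is an information density. Its mean is $I(U^{-j};Z_1)\le I(U;Z_1)\to0$, and its negative part has mean at most $1$. It is therefore $o(T)$ in probability. By Lemma 4, $\Pr[\iota_j>\gamma T]\to0$.

Apply Lemma 5 separately for each value of $U^{-j}$ and average. This gives
$$I(U^j;Z\mid U^{-j})\le\sup_{P_U}\mathcal L_b(P_U)+o(T)=o(T).$$
Since the digits are independent,
$$I(U;Z)=\sum_jI(U^j;Z\mid U^1,\dots,U^{j-1})\le\sum_jI(U^j;Z\mid U^{-j})=o(T),$$
and (3) gives $R\le C_p$.

Finally, (3) also bounds the capacity under complete pooling by $C_p$. Together with Section III, this proves Theorems 1 and 2. ∎

## V. Finite Bandwidth

We now require the waveforms to be constant on slots of length $1/B$, with $T$ a multiple of $1/B$. The budget is $b=\lfloor\rho T\rfloor$. Let $C^B(\rho)$ and $C^B_{\rm sem}(\rho)$ be the resulting capacities.

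**Theorem 3.** *Under (1), there are $c_1,c_2>0$, depending only on $k$ and the channel parameters, such that for every $\rho>0$ and all $B\ge B_0(\rho)$,*
$$C_s-\frac{c_2\,\rho}{\ln B}\le C^B_{\rm sem}(\rho)\le C^B(\rho)\le C_s-\frac{c_1\,\rho}{\ln B}.$$

The counts in the slots are sufficient statistics, so we regard each observation as a vector of counts.

### A. Direct result

Let $\mu$ be the i.i.d. Bernoulli$(\alpha^*)$ law on $\{0,1\}^{BT}$. In this section $W_x$ is one eavesdropper's output law, $Q=\mathbb E_\mu W_X$, and $f_x(z)=W_x(z)/Q(z)$. Put
$$D=\frac1{\min\{\alpha^*,1-\alpha^*\}},\qquad q=\frac{\ln B}{2\ln D}.$$
The following lemma is proved in the Appendix.

**Lemma 6.** *For all large $B$, all $T$, and all $S$ with $Q(S)>0$,*
$$\big\|W_X(S)/Q(S)\big\|_{L^{k+1}(\mu)}\le Q(S)^{-1/q}.$$

**Encoding:** Fix $\epsilon>0$ and let
$$L=e^{(R_z(\alpha^*)+\epsilon)T},\qquad L_1=e^{2\rho T/q},\qquad N'=\lceil LL_1^{2k}\rceil.$$
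Draw $M$ subcodes of $N'$ waveforms each, independently from $\mu$, and encode as in Section III.

A slot with input $x$ contains a photon of $Y$ with probability $\frac{\Lambda_y(x)}B(1+O(1/B))$. The indicator of this event therefore carries $R_y(\alpha^*)/B-O(B^{-2})$ nats about the input. By the channel coding theorem, the expected error probability vanishes at message rate
$$C_s-4k\rho/q-O(1/B)-2\epsilon. \tag{5}$$

**Reduction to tests:** Fix a deterministic $(b+1)$-bit protocol and a set $\mathcal A$ of its transcripts. For a transcript $\pi$ with product set $S_1\times\dots\times S_k$, put $Q(\pi)=\prod_lQ(S_l)$ and $r_l(x,\pi)=\mathbb E_Q[f_x\mid S_l]$. Then $\sum_\pi Q(\pi)=1$, and the probability of $\mathcal A$ under input $x$ is
$$a(x)=\sum_{\pi\in\mathcal A}Q(\pi)\prod_lr_l(x,\pi).$$
We will show that for some $\beta>0$, with probability tending to one, every subcode $\{X_1,\dots,X_{N'}\}$ satisfies
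$$\frac1{N'}\sum_ia(X_i)\ge\mathbb E_\mu a(X)-e^{-\beta T}\quad\text{for all such functions }a. \tag{6}$$

This suffices. After any $b$-bit protocol, eavesdropper 1 can announce the indicator of any event in her view as bit $b+1$. So (6) implies that the law of $(Z_1,\Pi)$ given any message is within $e^{-\beta T}$ of its law under $X\sim\mu$. Lemma 1 then gives semantic security.

**Truncation:** Let $\mathcal Z$ be the set of count vectors with at most $2\Lambda_z(1)T$ photons. For fixed $B$ we have $\ln|\mathcal Z|=O(T)$. Define
$$\bar f_x(z)=f_x(z)1\{z\in\mathcal Z,\ f_x(z)\le L\},\qquad\bar r_l=\mathbb E_Q[\bar f_x\mid S_l],$$
$$\bar a(x)=\sum_{\pi\in\mathcal A}Q(\pi)\prod_l\min\{\bar r_l,L_1\}.$$
Then $0\le\bar a\le a\le1$.

Under $X\sim\mu$, the variable $\ln f_X(Z_1)$ is a sum of i.i.d. terms, each at most $\ln D$. Its mean is $I(X;Z_1)$, which is at most $R_z(\alpha^*)T$ by [2, Lemma 2]. Chernoff's bound, applied to this sum and to the photon count, shows that $\tau=\Pr[\bar f_X(Z_1)\ne f_X(Z_1)]$ is exponentially small. Now
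$$\begin{aligned}
\mathbb E_\mu(a-\bar a)&\overset{(a)}\le k\tau+\frac1{L_1}\sum_l\sum_\pi Q(\pi)\,\mathbb E_\mu[r_l\,r_1\cdots r_k]\\
&\overset{(b)}\le k\tau+\frac k{L_1}\sum_\pi Q(\pi)^{1-2/q}\overset{(c)}\le k\tau+\frac{k\,2^{2(b+1)/q}}{L_1}.
\end{aligned}\tag{7}$$
In (a), replacing each $f$ by $\bar f$ costs at most $k\tau$, and the cap $L_1$ matters only if some $r_l>L_1$. Step (b) follows from Hölder's inequality and Lemma 6, and (c) from concavity. Since $b\le\rho T$, the right side is exponentially small.

**Uniform convergence:** For one subcode, let
$$\Delta=\sup_{\bar a}\Big(\mathbb E_\mu\bar a-\frac1{N'}\sum_i\bar a(X_i)\Big).$$
By symmetrization, $\mathbb E\Delta\le\frac2{N'}\mathbb E\sup_{\bar a}\sum_i\varepsilon_i\bar a(X_i)$, where the $\varepsilon_i$ are independent signs. Each $\bar a$ is a convex combination of zero and of functions $\Psi(\bar r_1,\dots,\bar r_k)$, where $\Psi(u)=\prod_l\min\{u_l^+,L_1\}$ is $\sqrt k\,L_1^{k-1}$-Lipschitz.

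Maurer's contraction inequality [19] states that, for a $c$-Lipschitz $\Psi$ and any class of maps $F$ into $\mathbb R^k$,
$$\mathbb E\sup_F\sum_i\varepsilon_i\Psi(F(x_i))\le\sqrt2\,c\;\mathbb E\sup_F\sum_{i,l}\varepsilon_{il}F_l(x_i).$$
Each $\bar r_l$ is an average over $z$ of the functions $x\mapsto\bar f_x(z)$. We obtain
$$\mathbb E\Delta\le\frac{2\sqrt2\,k^{3/2}L_1^{k-1}}{N'}\;\mathbb E\max_{z\in\mathcal Z}\Big|\sum_i\varepsilon_i\bar f_{X_i}(z)\Big|.$$
For fixed $z$, the summands are independent, centered and bounded by $L$. Their variance is at most $L\,\mathbb E_\mu f_X(z)=L$. By Bernstein's inequality, the expected maximum is $O(\sqrt{N'LT}+LT)$. Hence $\mathbb E\Delta=O(T/L_1)$.

Changing one waveform changes $\Delta$ by at most $1/N'$. McDiarmid's inequality therefore gives
$$\Pr[\Delta>\mathbb E\Delta+1/L_1]\le e^{-2N'/L_1^2}\le e^{-2L},$$
which is doubly exponentially small. A union bound over the $M$ subcodes, together with (7), proves (6). In view of (5), the lower bound of Theorem 3 holds with $c_2=9k\ln D$. ∎

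### B. Converse

Eavesdropper 2 retains each photon with probability
$$\nu=\frac{\rho}{4\Lambda_z(1)\log_2B},$$
obtaining $Z_2'$. With probability tending to one, at most $n=\lfloor\rho T/(2\log_2B)\rfloor$ photons remain. For large $B$ and $T$, the number of such count vectors is
$$\binom{BT+n}{n}\le\big(e(1+BT/n)\big)^n\le B^{3n/2}\le2^{3\rho T/4}.$$
She can therefore announce either $Z_2'$ or an overflow symbol within the budget. For reliable and secure codes it follows that
$$I(U;Z_1,Z_2')\le I(U;Z_1,\Pi)+\Pr[\text{overflow}]\ln M=o(T).$$

The sum $Z_1+Z_2'$ is the output of a detector with parameters $((1+\nu)A_z,(1+\nu)\lambda_z)$, and $1+\nu\le g$ for large $B$. The function $\Gamma$ is convex, being a maximum of affine functions. So the converse of [2] gives
$$C^B(\rho)\le\Gamma(1+\nu)\le C_s-\nu\,\frac{C_s-C_p}{g-1},$$
which is the upper bound of Theorem 3. ∎

## VI. Conclusion and Discussion

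Under (1), the secrecy capacity of the Poisson wiretap channel has a second operational meaning. It is the exponent of the number of bits that identical eavesdroppers must exchange before collusion lowers the rate available for uniform messages. Since the bound in Lemma 3 is linear in $k$, the direct parts of Theorem 1 hold even for $k=e^{o(T)}$ eavesdroppers.

Three questions are left open. The first is the value of $C(\kappa)$ at $\kappa=C_s$. The second concerns the case $kA_z>A_y$ with $\lambda_z/A_z>\lambda_y/A_y$. There Theorem 1 locates the threshold but only bounds the capacity beyond it, because our attack discards photons until the pooled observation is degraded. The third is the constant in Theorem 3. It would be interesting to know whether forwarding the positions of individual photons is asymptotically the best use of a finite collusion rate.

## Appendix: Proof of Lemma 6

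Consider first one slot, with input $\xi\sim{\rm Bernoulli}(\alpha^*)$ and count $\zeta$. Let $p=1+1/k$. We claim that, for large $B$ and all $F\ge0$,
$$\big\|\mathbb E[F(\xi)\mid\zeta]\big\|_q\le\|F(\xi)\|_p. \tag{8}$$

Normalize $\mathbb EF=1$, so that $F=1+t(\xi-\alpha^*)$ and $0\le F\le D$. The second derivative of $u^p$ is at least $p(p-1)D^{p-2}$ on $(0,D]$. Hence $\|F\|_p^p\ge1+ct^2$, with $c>0$ independent of $B$.

Next, $\mathbb E[F\mid\zeta]=1+tv(\zeta)\in[0,D]$, where $v(\zeta)=\mathbb E[\xi\mid\zeta]-\alpha^*$ is centered and $|v|\le1$. Both $v(0)$ and $\Pr[\zeta>0]$ are $O(1/B)$, so $\mathbb Ev^2=O(1/B)$. For $q\ge2$, Taylor's theorem and $D^q=\sqrt B$ give
$$\mathbb E(1+tv)^q\le1+q^2D^qt^2\,\mathbb Ev^2=1+t^2\,O\big(\ln^2B/\sqrt B\big).$$
For large $B$ this is at most $1+ct^2\le\|F\|_p^p\le\|F\|_p^q$, which proves (8).

Since $p\le q$, Minkowski's inequality extends (8) to any number of independent slots; this is the tensorization of hypercontractivity [20]. Thus, for $F\ge0$ on $\{0,1\}^{BT}$, Hölder's inequality gives
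$$\mathbb E_\mu[F(X)W_X(S)]=\mathbb E\big[1_S(Z_1)\,\mathbb E[F(X)\mid Z_1]\big]\le Q(S)^{1-1/q}\|F\|_p .$$
The exponent conjugate to $p$ is $k+1$, so $\|W_X(S)\|_{k+1}\le Q(S)^{1-1/q}$. ∎
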